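# The Minimax Value of Previous Environments for Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual model keeps a few images from each environment it meets. It must reject images from all other environments, including those it has not met. We determine how much the previous environments are worth for this task when the only structure is pairwise: every two environments are separated by some unknown classifier from a class of VC dimension $d\ge3$. Suppose that $t$ environments have arrived in random order, with $n$ stored images each, and that the miss rate $\beta\le 1/8$ satisfies $n\beta\ge12d$. In the worst case over classes, the minimax false-positive rate is, up to a factor $O(d)$,

$$\frac1t+\min\Big\{\frac1{n\beta},\ t^{-1/\lceil d/2\rceil}\Big\}.$$

Thus a fixed number of images per environment drives the false-positive rate to zero, and the exponent $1/\lceil d/2\rceil$ is exact. A detector that ignores the previous environments has false-positive rate at least $1/2-\beta$, already for halfplanes. If each environment may overlap with a fraction $\delta$ of the others, the same law holds with $\max\{\delta,1/t\}$ in place of $1/t$. The upper bound counts Radon partitions in a pseudo-cube, and the lower bound uses Reed–Solomon codes. For cascaded detection in an arbitrary order, we give a detector, running in time polynomial in $t$, whose average false-positive rate on past environments decays with the same optimal exponent.

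## 1 Introduction

A vision–language model such as CLIP (Radford et al., 2021) may be deployed in one environment after another. In each, it should accept in-distribution (ID) images and reject out-of-distribution (OOD) ones. Sekeh and Wisell (2026) formalized this with a cross-environment model, in which the OOD images of one environment are the images of the others. They describe the stream by pairwise quantities, call each pair soft or hard, and ask when previous environments help and why detection deteriorates as they accumulate.

Their results concern particular scores built on maximum concept matching (MCM; Ming et al., 2022). We study the corresponding questions for all detectors. If environments can be told apart two at a time, what is the best false-positive rate (FPR) after $t$ of them? Is deterioration ever forced by the environments or their order?

Pairwise separability is a weak assumption here. The separator changes with the pair, so no member of the class need separate the current environment from the rest. Intersecting $t$ learned separators accumulates their misses, which suggests that the number of stored images must grow with $t$. The separator against an unseen environment cannot be trained at all.

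Nevertheless, there are two ways to reach FPR $\alpha$ at fixed $d$. One uses about $1/\alpha$ environments and $1/(\alpha\beta)$ images from each. The other uses only $O(d/\beta)$ images from each, and about $\alpha^{-\lceil d/2\rceil}$ environments. Our lower bound shows that, in the worst case, every detector must pay one of these two prices.

We make four contributions.

- **A minimax law.** We determine the optimal FPR in the number of environments, the number of images, the miss rate and the fraction of hard pairs (Theorem 4.1). Detection in isolation fails under the same assumptions (Proposition 4.2).
- **Vanishing FPR from a fixed sample.** We show that $t$ pairwise separable classes can be list-learned from $O(d/\beta)$ examples each, with lists of size $O(t^{1-1/\lceil d/2\rceil})$ (Lemma 4.5, Theorem 4.6).
- **Linear separators.** The exponent is of order $1/D$ for halfspaces in $\mathbb R^D$, and of order $\eta^2$ for margin $\eta$ in unrestricted dimension (Theorem 4.7).
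- **Cascaded detection that improves with time.** For every order, the average FPR on past environments can be made $O(t^{-1/\lceil d/2\rceil})$, which is optimal (Theorem 4.8).

## 2 Related Work

**Continual learning.** Kim et al. (2022) connect class-incremental learning to per-task OOD detection. ElAraby et al. (2026) study empirically how detection degrades over a task stream. Sekeh and Wisell (2026) prove that pooling text prototypes makes the FPR on each past environment non-decreasing. Our OOD model, the division into soft and hard pairs, and the cascade problem come from their paper. They define softness by a gap between mean scores, whereas we require exact separation by an unknown classifier.

**OOD detection.** Auxiliary outliers (Hendrycks et al., 2019) and negative labels (Jiang et al., 2024) supply reference data to a detector. Ranking a candidate among exchangeable references is the principle of conformal prediction (Vovk et al., 2005). It is applied to classes and identities by Slavutsky and Benjamini (2021) and Khazem (2026), who analyze a given score. Our duel detector combines this principle with ranking by the number of wins, as in Balcan et al. (2008). It is the easier half of our upper bound.

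**Theory of OOD detection.** Fang et al. (2022) and Garov and Chaudhuri (2025) study learning from ID data alone. The latter show that finite VC dimension does not suffice, by hiding a point in the ID support. We reuse that device for the $1/t$ term. Ben-David et al. (2026) treat the related problem of positive-only learning. These models have no previous environments.

**Multiclass and list learning.** All-pairs classification of $t$ classes by halfspaces needs on the order of $dt^2$ examples (Daniely et al., 2012). List learning is governed by the list version of the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022; Charikar and Pabbaraju, 2023). We use the one-inclusion method of Haussler et al. (1994), in the sharp form due to Pabbaraju (2026), which builds on Hanneke et al. (2026). Our main new step is a bound on this dimension for pairwise separable labelings. Its double counting is in the spirit of Kővári et al. (1954).

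## 3 Preliminaries

**Separability.** Let $\mathcal X$ be the space of image embeddings. Let $\mathcal H$ be a nonempty class of maps $\mathcal X\to\{0,1,*\}$, where $*$ means undefined (Alon et al., 2021). A set is shattered if $\mathcal H$ realizes all its binary labelings. Throughout, no set of more than $d$ points is shattered, $d\ge3$, and

$$r:=\lceil d/2\rceil\ge2 .$$

Sets or tuples $A,B$ are *separable* if some $h\in\mathcal H$ equals $1$ on $A$ and $0$ on $B$, and some $h'\in\mathcal H$ does the reverse. Separability passes to subsets. We assume that it is a measurable condition on finite tuples.

**Definition 3.1 (Soft and hard pairs).** Environments $\mathcal E_1,\dots,\mathcal E_T$ have image laws $P_1,\dots,P_T$. A pair $a\ne b$ is *soft* if $P_a(A)=P_b(B)=1$ for some separable $A,B$. Otherwise it is *hard*. The environments form a *$\delta$-family* if each is in at most $\delta(T-1)$ hard pairs.

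Nothing is assumed about a hard pair. Its two laws may be equal.

**Cross-environment detection.** Except in Section 4.4, the environments arrive in a uniformly random order $\pi$. At step $t$, where $2\le t<T$, the detector holds $n$ independent images from each of $P_{\pi_1},\dots,P_{\pi_t}$. It knows $\mathcal H$, may randomize, and labels one fresh image. Define

$$\mathrm{FNR}_t=\Pr_{X\sim P_{\pi_t}}[X\text{ is rejected}],\qquad \mathrm{FPR}_t=\max_{s\ne t}\ \Pr_{X'\sim P_{\pi_s}}[X'\text{ is accepted}].$$

The probabilities include the order, the stored images and the detector's coins. The maximum covers past and future positions. Hence $\mathrm{FPR}_t$ bounds the FPR under every mixture $\sum_{s\ne t}w_{t,s}P_{\pi_s}$ with fixed weights. Put

$$\mathrm{FPR}^*_{\mathcal H}=\inf_{\text{detectors}}\ \sup_{\delta\text{-families}}\mathrm{FPR}_t .$$

The supremum allows every $T>t$. The infimum is over detectors with $\mathrm{FNR}_t\le\beta$ on all these families.

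**List prediction.** Let $F\subseteq[k]^M$. A *line* of $F$ in direction $v$ is a maximal nonempty subset whose elements agree outside coordinate $v$. An *$L$-pseudo-cube* is a nonempty set all of whose lines have at least $L$ elements. The *$\ell$-DS dimension* of $F$ is the largest number of coordinates on which the projection of $F$ contains an $(\ell+1)$-pseudo-cube.

**Fact 3.2 (Pabbaraju, 2026, density theorem and orientation lemma).** If $F$ has $\ell$-DS dimension at most $Q$, one can select at most $\ell$ elements from each line so that every $f\in F$ is unselected in at most $Q$ directions.

We fix such a selection, with $Q$ equal to the dimension, for every $F$ and $\ell$.

| Symbol | Meaning |
|---|---|
| $t$, $T$ | environments seen; environments in total |
| $n$, $\beta$ | images per environment; permitted miss rate |
| $d$, $r$ | bound on the VC dimension; $\lceil d/2\rceil$ |
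| $\delta$, $\kappa$ | fraction of hard partners; $\kappa=\max\{\delta,1/t\}$ |
| $c$, $C$ | positive absolute constants |

## 4 Theory

We first state the main result. All proofs are in Appendix A.

**Theorem 4.1 (Minimax false-positive rate).** Let $t\ge2$, $\delta\in[0,1]$, $\beta\le1/8$ and $n\beta\ge12d$.

(a) Every class $\mathcal H$ of VC dimension at most $d$ satisfies

$$\mathrm{FPR}^*_{\mathcal H}\le C\Big(\kappa+\min\Big\{\frac d{n\beta},\ \kappa^{1/r}\Big\}\Big).$$

(b) There is a class $\mathcal H_d$ of everywhere-defined classifiers, depending only on $d$ and of VC dimension at most $d$, such that

$$\mathrm{FPR}^*_{\mathcal H_d}\ge c\Big(\kappa+\min\Big\{\frac1{n\beta},\ \kappa^{1/r}\Big\}+\frac d{n\beta}\,\kappa^{1/r}\Big).$$

The bounds always agree within a factor $O(d)$. They agree within an absolute constant if $n\beta\le\kappa^{-1/r}$, if $n\beta\ge d/\kappa$, or if $d\ge\ln(1/\kappa)$. For fixed $d$ and $\delta=0$ there are three regimes.

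| Range | Minimax FPR | What lowers it |
|---|---|---|
| $n\beta\le t^{1/r}$ | $t^{-1/r}$ | more environments |
| $t^{1/r}\le n\beta\le t$ | $1/(n\beta)$ | more images |
| $n\beta\ge t$ | $1/t$ | more environments |

A condition of the form $n\beta\gtrsim d$ is necessary: if $32n\beta+3\le r$, then $\mathrm{FPR}^*_{\mathcal H_d}\ge c$ for all $t$. The previous environments are also necessary.

**Proposition 4.2 (Isolation fails).** Let $\mathcal H$ be the halfplanes, and fix any $n$ and $T>t$. Suppose that a detector uses only the current environment's images and has $\mathrm{FNR}_t\le\beta$ on all $0$-families of size $T$. Then the supremum of its $\mathrm{FPR}_t$ over these families is at least $1/2-\beta$.

### 4.1 Duels turn pairwise classification into detection

**Definition 4.3 (Duel).** A *duel* takes an image and the stored data of two environments, and declares at most one of them the loser. It treats the two symmetrically, may randomize, and declares a loser whenever the pair is soft. Its *error* is the probability that $a$ loses to $b$ on a fresh image from $P_a$, for a uniformly random ordered pair $a\ne b$.

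**Theorem 4.4 (Detection by counting losses).** Given a duel with error at most $\varepsilon$, accept an image if the current environment loses at most $(t-1)\varepsilon/\beta$ of its duels against previous environments. Then

$$\mathrm{FNR}_t\le\beta,\qquad \mathrm{FPR}_t\le\delta+\frac2{t-1}+\frac{2\varepsilon}\beta .$$

Every class of VC dimension at most $d$ has a duel with error at most $(d+4)/n$.

**Remark.** A duel may use class texts instead of images. For example, let the environment with the smaller MCM score lose, with ties broken at random. This duel always has a loser, so the term $\delta$ disappears, and $\varepsilon$ is the zero-shot error in choosing between two environments.

### 4.2 A fixed number of images per environment suffices

The bound of Theorem 4.4 stops improving at $d/(n\beta)$. To go further we use all pairs jointly.

Fix points $x_1,\dots,x_M$ and a labeling $f\in[k]^M$. The *class* of a label $y$ consists of the points that carry it. Let $\gamma_y(f)$ be one plus the number of other classes that are not separable from class $y$, and put $\Gamma(f)=\sum_y\gamma_y(f)$. A pairwise separable labeling has $\Gamma(f)=k$.

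**Lemma 4.5 (Radon counting).** For $G\ge k$, let

$$F_G=\{f\in[k]^M:\Gamma(f)\le G\},\qquad \ell(G)=\big\lfloor22\,k\,(G/k^2)^{1/r}\big\rfloor .$$

The $\ell(G)$-DS dimension of $F_G$ is less than $8rk$.

The exponent arises as follows when $G=k$. Among any $d+1$ points, at most $r$ can be chosen that are not separable from the rest. So each class contains about $(M/k)^r$ sets of size $r$ that cannot be moved together to another class. In an $L$-pseudo-cube, a fixed $r$-set has this property with probability at most $L^{-r}$. Hence $k(M/k)^r\lesssim(M/L)^r$, which gives $L\lesssim k^{1-1/r}$.

**Algorithm 1 (List detector at step $t$).**

1. Give the $t$ environments the labels $1,\dots,t$ by a uniformly random bijection.
2. For each label $y$, keep its first $n_y$ images. The $n_y$ are independent and uniform on $\{\lceil n/2\rceil,\dots,n\}$. Call the resulting labeling $\hat f$.
3. Let $\hat G$ be the least number of the form $4^jt$, $j\ge0$, with $\hat G\ge\Gamma(\hat f)$.
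4. Add the test image and shuffle all the points.
5. For $G\in\{\hat G,4\hat G\}$, the extensions of $\hat f$ in $F_G$ form a line or the empty set. List the test labels of the extensions selected by Fact 3.2 with $\ell=\ell(G)$.
6. Return ID if the current environment's label is on either list, and OOD otherwise.

**Theorem 4.6 (Vanishing FPR from a fixed sample).** On every $\delta$-family, and without knowing $\delta$, Algorithm 1 satisfies

$$\mathrm{FNR}_t\le\frac{17r}n,\qquad \mathrm{FPR}_t\le264\Big(\delta+\frac1t\Big)^{1/r}.$$

### 4.3 Codes make these rates unavoidable

For the lower bound, each environment is assigned a codeword. For each coordinate of that word, it owns one hidden point in a large block indexed by the symbol. Two words that agree in fewer than $r$ coordinates give environments separable within VC dimension $2r-1$. Until a hidden point has been sampled, accepting it requires accepting most of its block. Over an alphabet of size $q$, that block is shared with about a $1/q$ fraction of the other environments. The bound holds even if the detector is told the word of every environment it has seen.

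The construction also has linear versions. For $\eta>0$, the *margin class* on the unit ball of $\ell_2$ has one classifier for each unit vector $w$. It outputs $1$ if $\langle w,x\rangle\ge\eta$, outputs $0$ if $\langle w,x\rangle\le-\eta$, and is undefined otherwise.

**Theorem 4.7 (Linear separators).** Let $\beta\le1/8$.

(a) For affine halfspaces in $\mathbb R^D$, with $D\ge2$ and $n\beta\ge12(D+1)$,

$$c_{D,n}\,\kappa^{1/\lceil D/3\rceil}\le\mathrm{FPR}^*_{\mathcal H}\le C\,\kappa^{1/\lceil(D+1)/2\rceil},$$

where $c_{D,n}>0$ depends only on $D$ and $n$.

(b) For the margin class with $\eta\le1/12$ and $n\beta\ge12/\eta^2$, put $\theta=\kappa^{\eta^2}/(\eta^2n\beta)$. Then

$$c\,(\kappa+\theta^{C})\le\mathrm{FPR}^*_{\mathcal H}\le C\,(\kappa+\theta^{1/2}).$$

### 4.4 Cascaded detection need not fail

Now fix an arbitrary order, and number the environments by arrival. At step $k\ge2$, the law $P_k$ is ID and $\nu_k=\frac1{k-1}\sum_{a<k}P_a$ is OOD. Write $\mathrm{FPR}^{\rm past}_k$ for the FPR under $\nu_k$. Suppose that each environment is in at most $\Delta$ hard pairs, with $\Delta$ known.

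Put $m=\lceil4r/\beta\rceil$. From environment $a$ we store a sample $S_a$ of $m$ images and $r$ further images $z_{a,1},\dots,z_{a,r}$.

**Algorithm 2 (Cascade detector at step $k$, on test image $x$).**

1. For $j\in[r]$, let $\hat\nu_j$ be the empirical law of $z_{1,j},\dots,z_{k-1,j}$.
2. Call $B\in\mathcal X^r$ *free* if it is separable from all but at most $\Delta$ of $S_1,\dots,S_{k-1}$. For a tuple $A$, let $\mathcal C_k(A)$ be the set of free tuples that are not separable from $A$.
3. For $0\le j\le r$, let $p_A(x_1,\dots,x_j)$ be the probability that $(x_1,\dots,x_j,Z_{j+1},\dots,Z_r)\in\mathcal C_k(A)$, for independent $Z_i\sim\hat\nu_i$.
4. Return ID if and only if some $A\in S_k^{3r}$, $j\in[r]$ and $x_1,\dots,x_{j-1}\in S_k$ satisfy

$$\hat\nu_j\big\{z:\ p_A(x_1,\dots,x_{j-1},z)\ge p_A(x_1,\dots,x_{j-1},x)\big\}\le p_A(\emptyset)^{1/r}.\tag{1}$$

This takes $O(m^{4r}k^{r+1})$ separability tests. For halfspaces, each test is a linear program.

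**Theorem 4.8 (Optimal cascade exponent).** For every order, Algorithm 2 has miss rate at most $\beta$ at every step. For every $t\le T/2$,

$$\frac1t\sum_{k=t+1}^{2t}\mathrm{FPR}^{\rm past}_k\le6\,m^{4r}\Big(\frac{\Delta+1}t\Big)^{1/r}.$$

Conversely, take $\mathcal H=\mathcal H_d$, $\Delta=0$, $\beta\le1/8$ and any fixed $n$. For all large $t$, every detector with this miss-rate guarantee has left-hand side at least $(c/n)\,t^{-1/r}$ on some family and order.

For pairwise soft environments, the deterioration proved by Sekeh and Wisell (2026) for pooled prototypes can therefore be avoided in every order.

## 5 Conclusion

We determined the value of previous environments for OOD detection under pairwise separability. Without them, detection can fail at every sample size. With them, $O(d/\beta)$ images per environment give FPR $O(t^{-1/\lceil d/2\rceil})$. In the worst case, and for fixed $d$, further images do not improve this order until $n\beta$ reaches $t^{1/\lceil d/2\rceil}$. When $d\ge\ln t$, counting lost duels is already minimax optimal up to an absolute constant.

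The results have limits. The encoder is fixed, soft pairs are exactly separable, and Theorem 4.1 averages over the order. The lower bounds do not cover class texts that reveal the hidden points, and for $\delta=0$ they use $T=2t$. Algorithm 1 is not efficient, and the constants of Algorithm 2 grow quickly with $d$. The exact exponent for halfspaces, between roughly $2/D$ and $3/D$, remains open.

## Appendix A. Proofs

### A.1 Two elementary lemmas

**Lemma A.1 (Radon partition).** Any $4r$ points, with repetitions allowed, can be split into $3r$ points and $r$ points that are not separable.

*Proof.* Take $d+1$ of the points. Some binary labeling of them is not realized by $\mathcal H$, so its two sides are not separable. The smaller side has at most $\lfloor(d+1)/2\rfloor=r$ points. There remain $4r-d-1\ge r$ points. Use them to enlarge the smaller side to size $r$, and add the rest to the other side. ∎

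**Lemma A.2 (Leave one out).** Fix $k$ laws. Draw $n_y$ points from law $y$, where the $n_y$ are independent and uniform on $J=\{\lceil n/2\rceil,\dots,n\}$. Draw a uniform label $y^*$ and a test point from law $y^*$. Shuffle all the points. Suppose that each fully labeled sequence has a designated set of at most $Q$ bad indices. Then the test index is bad with probability at most $2/n+2Q/(kn)$.

*Proof.* The event $n_{y^*}=n$ has probability $1/|J|\le2/n$. Outside it, the vector $\mathbf m$ of class sizes, including the test point, lies in $J^k$. Each value of $(\mathbf m,y^*)$ has probability at most $|J|^{-k}/k$.

Given $(\mathbf m,y^*)$, the law of the shuffled labeled sequence depends only on $\mathbf m$. Given that sequence as well, the test index is uniform among the $m_{y^*}\ge n/2$ indices labeled $y^*$. Summing over $y^*$ and then over $\mathbf m\in J^k$ gives at most $\frac1k\cdot\frac2n\cdot Q$. ∎

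### A.2 Proof of Theorem 4.4

Put $j=\lfloor(t-1)\varepsilon/\beta\rfloor$. On an ID image, the expected number of losses is at most $(t-1)\varepsilon$. Markov's inequality gives $\mathrm{FNR}_t\le(t-1)\varepsilon/(j+1)\le\beta$.

*False positives.* Fix $s\ne t$. Draw in advance the data of all $T$ environments and the coins of all duels. Condition on these, on $\pi_s$, and on the test image. Consider the $T'=T-1$ environments other than $\pi_s$, and let $R_a$ be the number of them to which $a$ loses. For $u\ge0$, the set $U=\{a:R_a\le u\}$ contains at least $|U|(|U|-1-\delta T')/2$ soft pairs. Each has a loser, so

$$|U|\le2u+1+\delta T'.\tag{2}$$

Given $\pi_t=a$, rank the other $T'-1$ environments so that those beating $a$ come first. Let $k\ge t-2$ be the number of previous environments other than $\pi_s$. Their ranks form a uniform $k$-subset of $[T'-1]$, independent of $a$.

If $j+1>k$, then $2(j+1)/(t-1)\ge2$ and the claimed bound is trivial. Otherwise let $Y$ be the $(j+1)$-th smallest of these ranks, so that $\mathbb EY=(j+1)T'/(k+1)$. Acceptance implies $R_a\le Y-1$. Since $a$ is uniform, (2) bounds the acceptance probability by

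$$\frac{2\,\mathbb EY+\delta T'}{T'}\le\delta+\frac{2(j+1)}{t-1}\le\delta+\frac2{t-1}+\frac{2\varepsilon}\beta .$$

*A duel for $\mathcal H$.* Label the two environments by a fair coin, and thin their samples as in Lemma A.2. If the thinned samples are not separable, declare no loser. Otherwise add the test point and shuffle. Let $F$ be the set of binary labelings of this sequence whose two classes are separable. A binary $2$-pseudo-cube is a full cube, so $F$ has $1$-DS dimension at most $d$. The test label selected by Fact 3.2 wins. If none is selected, a fair coin decides.

Suppose that the true environment loses. If the true labeling is in $F$, it is unselected in the test direction. By Lemma A.2, this has probability at most $(d+2)/n$.

Otherwise the test point destroyed separability. Represent the true environment's thinned sample and test point as the first $n_{y^*}+1$ terms of an i.i.d. sequence. Given this sequence and the other thinned sample, separability is destroyed at no more than one value of $n_{y^*}$. This case therefore has probability at most $2/n$. ∎

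### A.3 Proofs of Lemma 4.5, Theorem 4.6 and Theorem 4.1(a)

**Proof of Lemma 4.5.** Deleting points does not increase $\Gamma$. Since $8\mathrm e<22$, it suffices to prove the following: if $M\ge8rk$ and $W\subseteq F_G$ is an $L$-pseudo-cube, then $L\le8\mathrm e\,k(G/k^2)^{1/r}$.

Let $B\subseteq[M]$ have size $r$. Call $B$ *tight* for $f$ if $f$ has a constant value $y$ on $B$, and the points of $B$ are not separable from the other points of class $y$. In that case put $\omega(B,f)=1/\gamma_y(f)$. Otherwise put $\omega(B,f)=0$.

*Upper count.* Let $f$ be uniform on $W$, and condition on its values outside $B$. The possible restrictions to $B$ form an $L$-pseudo-cube on $r$ coordinates. There are at least $L^r$ of them, by induction: the first coordinate takes at least $L$ values, and fixing it leaves an $L$-pseudo-cube. So each restriction has conditional probability at most $L^{-r}$.

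Let $\mathcal Y$ be the set of labels whose points outside $B$ are not separable from the points of $B$. This set is fixed by the conditioning. The set $B$ is tight exactly when $f$ is constant on $B$ with a value $y\in\mathcal Y$. Class $y$ then contains $B$, so it is not separable from any other class in $\mathcal Y$. Hence $\gamma_y(f)\ge|\mathcal Y|$. There are at most $|\mathcal Y|$ such restrictions, so $\mathbb E\,\omega(B,f)\le L^{-r}$. Therefore some $f\in W$ satisfies

$$\sum_B\omega(B,f)\le\binom Mr L^{-r}\le\Big(\frac{\mathrm eM}{rL}\Big)^r.\tag{3}$$

*Lower count.* Fix this $f$, with class sizes $m_y$. Call $y$ large if $m_y\ge4r$. By Lemma A.1, every $4r$-subset of a large class contains a tight set. The number of tight sets in that class is thus at least

$$\binom{m_y}{4r}\Big/\binom{m_y-r}{3r}=\binom{m_y}r\Big/\binom{4r}r\ge\Big(\frac{m_y}{4r}\Big)^r.$$

With (3), this gives $\sum_{y\text{ large}}m_y^r/\gamma_y\le(4\mathrm eM/L)^r$. The large classes hold at least $M-4rk\ge M/2$ points. Apply Hölder's inequality, and then concavity of $u\mapsto u^{1/(r-1)}$:

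$$\frac M2\le\Big(\sum_{y\text{ large}}\frac{m_y^r}{\gamma_y}\Big)^{1/r}\Big(\sum_{y=1}^k\gamma_y^{1/(r-1)}\Big)^{(r-1)/r}\le\frac{4\mathrm eM}L\;k^{(r-1)/r}\Big(\frac Gk\Big)^{1/r}.$$

Rearranging proves the claim. ∎

**Proof of Theorem 4.6.** Let $\sigma$ be the bijection from positions to labels in step 1. Because $\pi$ is uniform, $\sigma$ is independent of the assignment of environments to labels and to future positions. Condition on that assignment. The current label $\sigma(t)$ is then uniform.

*Misses.* Let $f$ be the true labeling, including the ID test point. Let $G(f)$ be the least $4^jt\ge\Gamma(f)$. Adding a point changes only one class, so

$$\Gamma(\hat f)\le\Gamma(f)\le\Gamma(\hat f)+2(t-1)\le3\Gamma(\hat f).$$

Thus $G(f)\in\{\hat G,4\hat G\}$. Call an index bad if $f$ is unselected in that direction in $F_{G(f)}$. By Lemma 4.5 and Fact 3.2, at most $8rt$ indices are bad. A miss implies that the test index is bad. Lemma A.2 gives $\mathrm{FNR}_t\le(2+16r)/n\le17r/n$.

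*False positives.* Since $\hat G\le4\Gamma(\hat f)$ and $4^{1/r}+16^{1/r}\le6$, the two lists together have at most $132\,t\,(\Gamma(\hat f)/t^2)^{1/r}$ labels.

If $s>t$, the lists are independent of $\sigma(t)$. If $s<t$, they are independent of $\sigma(t)$ given $\sigma(s)$, and $\sigma(t)$ is then uniform on $t-1$ labels. In both cases the acceptance probability is at most the expected number of listed labels divided by $t-1$.

Samples from a soft pair are almost surely separable. Averaging also over the assignment therefore gives $\mathbb E\,\Gamma(\hat f)\le t+\delta t(t-1)$. Jensen's inequality and $t/(t-1)\le2$ finish the proof. ∎

**Proof of Theorem 4.1(a).** We have $17r\le12d\le n\beta$, so Algorithm 1 has miss rate at most $\beta$. Take the better of Theorems 4.4 and 4.6. ∎

### A.4 Proofs of the lower bounds

**Proof of Proposition 4.2.** Place the strings of $[Z]^T$ on a circle in lexicographic order, and choose a uniform string $\omega$. Let $P_a$ be uniform on the strings that first differ from $\omega$ at digit $a$. For $b>a$, the strings sharing the first $a$ digits of $\omega$ form an arc. This arc carries $P_b$ and misses $P_a$, and a chord cuts it off. So all pairs are soft.

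Condition on the first $a-1$ digits of $\omega$. Draw $n$ images from $P_a$ and a test image from $P_b$, for any $b\ge a$. Their joint law is within $(n+1)/Z$ in total variation of $n+1$ independent uniform strings with that prefix.

Let $\beta_a$ be the miss rate on $P_a$, averaged over $\omega$. For $b>a$, the detector trained on $P_a$ accepts an image from $P_b$ with probability at least $1-\beta_a-2(n+1)/Z$. The average FPR is therefore at least

$$\sum_{a=1}^T\frac{(T-a)(1-\beta_a)}{T(T-1)}-\frac{2(n+1)}Z\ \ge\ \frac12-\beta-\frac{2(n+1)}Z .$$

Let $Z\to\infty$. ∎

In the rest of this subsection, $\beta\le1/8$.

**Lemma A.3 (The floor).** If $\mathcal H$ induces all halfplanes on some copy of the plane, or is the margin class with $\eta\le1/12$, then $\mathrm{FPR}^*_{\mathcal H}\ge\kappa/10$.

*Proof.* We use blocks of $Z$ points such that distinct blocks are separable, and each point is separable from the rest of its block. In the plane, put the blocks on disjoint arcs of a circle. For the margin class, use the points $(\mathbf e_b+\mathbf e_{b,z})/\sqrt2$, where the vectors $\mathbf e$ are orthonormal. The separators are $(\mathbf e_b-\mathbf e_{b'})/\sqrt2$ and $(2\mathbf e_{b,z}-\mathbf e_b)/\sqrt5$.

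If $\delta>0$, take $K=\lceil1/\delta\rceil$ blocks and $2t$ copies of the uniform law on each. This is a $\delta$-family. Given the past, $P_{\pi_{t+1}}=P_{\pi_t}$ with probability at least $1/(2K)\ge\delta/4$. Hence $\mathrm{FPR}_t\ge(1-\beta)\delta/4\ge\delta/10$.

Next take $t$ blocks, and choose a uniform hidden point in each. Each block gives two environments: the point mass at its hidden point, and the uniform law on its other points. All pairs are soft. With probability at least $1/4$, the current environment is of the second kind and its partner is unseen.

On this event, replacing the ID test image by the hidden point changes the joint law of data and test image by $O(n/Z)$ in total variation. The partner is $\pi_{t+1}$ with conditional probability $1/t$. So the average FPR is at least $(1/4-\beta-O(n/Z))/t$, which exceeds $1/(10t)$ for large $Z$. ∎

Now put

$$N=\lceil32n\beta\rceil,\qquad K=\min\{\lceil1/\delta\rceil,\,2t\}\le2/\kappa,$$

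with $K=2t$ if $\delta=0$. Consider words $u^1,\dots,u^K$ over an alphabet of size $q$, with coordinates $0,\dots,N$. We say that $\mathcal H$ *realizes* them if, for every $Z$, there is a map $\Phi$ into $\mathcal X$ with the following property. Whenever $a\ne b$ and the tags $z_i,z_i'\in[Z]$ satisfy $z_i\ne z_i'$ for all $i$, the sets

$$\{\Phi(i,u^a_i,z_i)\}_{i=0}^N\quad\text{and}\quad\{\Phi(i,u^b_i,z'_i)\}_{i=0}^N$$

are separable.

**Lemma A.4 (Codes force false positives).** If $\mathcal H$ is as in Lemma A.3 and realizes such words, then $\mathrm{FPR}^*_{\mathcal H}\ge10^{-4}/q$.

*Proof.* By Lemma A.3 we may assume $t\ge1000q$. Create $\lceil2t/K\rceil$ environments for each word, so that $T\ge2t$. Give each environment independent uniform tags $z_0,\dots,z_N$. An environment with word $u$ owns the point $\Phi(i,u_i,z_i)$ at coordinate $i$.

Independently, make each environment flat or peaked with equal probability. A flat environment is uniform on its points at coordinates $1,\dots,N$. A peaked one gives each of these points mass $8\beta/N$, and puts the remaining mass at coordinate $0$.

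If all tags are distinct, only environments with the same word index can form hard pairs, and we have a $\delta$-family. This fails with probability $\xi$, which tends to $0$ as $Z\to\infty$. All probabilities below include the random construction.

Let $u$ be the current word, let $I$ be uniform on $[N]$, and let $z$ be a fresh uniform tag. Call $\Phi(I,u_I,z)$ the *decoy*, and let $\mathsf A$ be the event that the detector accepts it. Call a seen environment *blank* if none of its stored images came from coordinate $I$.

*The decoy is often accepted.* A peaked current environment is blank with probability at least $1-8\beta n/N\ge3/4$. When it is blank, its tag at $I$ is independent of the stored data. Its point at $I$ then has the same conditional law as the decoy. Therefore

$$\beta+\xi\ \ge\ \tfrac12\cdot8\beta\cdot\Pr[\text{blank and not }\mathsf A\mid\text{peaked}].$$

It follows that $\Pr[\mathsf A]\ge\frac12\big(\frac34-\frac14-\frac\xi{4\beta}\big)\ge\frac15$ for large $Z$.

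*Many unseen environments look like the decoy.* Let $V$ count the environments with symbol $u_I$ at coordinate $I$, and let $R$ count the unseen ones among them. There are only $q$ symbols, so $V\ge T/(20q)\ge100$ with probability at least $19/20$.

Given $\pi_t$ and $I$, the variable $R$ is hypergeometric. Its mean is at least $(V-1)/2$, and its variance is at most $(V-1)/4$. By Chebyshev's inequality, $\Pr[R<(V-1)/4\mid\pi_t,I]\le4/(V-1)$. Hence $R\ge T/(100q)$ with probability at least $9/10$.

Given the past and $I$, with probability at least $R/(2T)$ the environment $\pi_{t+1}$ is flat and is one of these $R$. Its point at $I$ then has the law of the decoy. The average FPR at position $t+1$ is thus at least

$$\mathbb E\Big[\frac R{2T}\mathbf 1_{\mathsf A}\Big]\ge\frac1{200q}\Big(\frac15-\frac1{10}\Big)=\frac1{2000q}.$$

Discarding the constructions with repeated tags costs at most $\xi$. ∎

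**Proof of Theorem 4.1(b).** Call a finite list of words *admissible* if any two of its entries agree in at most $r-1$ coordinates. For such a list and a given $Z$, take the domain of all triples (coordinate, symbol, tag). A *block* consists of the triples with a given coordinate and symbol. Let $U_a$ be the union of the blocks $(i,u^a_i)$. Define a class by

$$\{\mathbf 1_{U_a\setminus E}:\ a\in[K],\ |E|\le r-1,\ E\text{ has at most one point in each block}\}.$$

This class realizes the words, with $\Phi$ the identity. Indeed, to separate $a$ from $b$, let $E$ consist of the points of $b$ that lie in $U_a$.

Suppose that the class shatters a set $S$ of $2r$ points. Then $S\subseteq U_a$ for some $a$. No block contains three points of $S$, because no classifier keeps one point of a block and drops two. So there is $A\subseteq S$ consisting of $r$ points in different blocks. If $U_b\setminus E$ has trace $A$ on $S$, then $u^b$ agrees with $u^a$ in $r$ coordinates, so $b=a$. But then $E$ contains the $r$ points of $S\setminus A$, a contradiction. The VC dimension is therefore at most $2r-1\le d$.

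Let $\mathcal H_d$ be the union of the halfplanes and all these classes. Place them on disjoint domains, and extend each classifier by $0$. A shattered set lies in a single domain, so $\mathcal H_d$ has VC dimension at most $d$. Lemma A.3 gives the term $\kappa$. The other two terms follow by applying Lemma A.4 to two admissible lists.

*Reed–Solomon words.* Choose a prime $q$ between $\max\{N+1,K^{1/r}\}$ and four times that number. Evaluate $K$ distinct polynomials of degree less than $r$ over $\mathbb F_q$ at $0,\dots,N$. This gives the lower bound $c\min\{1/(n\beta),\kappa^{1/r}\}$.

*Greedy words.* The fraction of words that agree with a given word in at least $r$ coordinates is at most

$$\binom{N+1}rq^{-r}\le\Big(\frac{\mathrm e(N+1)}{rq}\Big)^r.$$

So the Gilbert–Varshamov greedy choice finds $K$ admissible words when $q=\lceil\mathrm e(N+1)K^{1/r}/r\rceil$. Since $N\ge r$, this gives the lower bound $c\,d\,\kappa^{1/r}/(n\beta)$.

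Averaging the three bounds proves (b). Finally, if $32n\beta+3\le r$, then $N+1\le r-1$ and identical words are admissible. Taking $q=1$ proves the claim made before Proposition 4.2. ∎

**Proof of Theorem 4.7(a).** The upper bound is Theorem 4.6 with $d=D+1$.

For the lower bound, let $p=\lceil D/3\rceil$ and $Q=\lceil K^{1/p}\rceil$. Take $K$ distinct real polynomials of degree less than $p$ with coefficients in $\{0,\dots,Q-1\}$. Their values at $0,\dots,N$ are words over an alphabet of size $q\le pQN^{p-1}$. For a symbol $v$ and a tag $z$, put $y=v+\epsilon z$ and

$$\Phi(i,v,z)=(i,\dots,i^{2p-2},\ y,\ yi,\dots,yi^{p-1})\in\mathbb R^{3p-2}\subseteq\mathbb R^D.$$

Two of the polynomials, $f\ne g$, agree on a set $J$ of at most $p-1$ coordinates. Let $\zeta_f,\zeta_g$ be polynomials of degree less than $p$ that interpolate their respective tags on $J$. Put $\tilde f=f+\epsilon\zeta_f$ and $\tilde g=g+\epsilon\zeta_g$. The function

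$$(y-\tilde g(i))^2-(y-\tilde f(i))^2$$

is affine in $\Phi$, because the terms $y^2$ cancel.

On $J$, it equals $\epsilon^2(z_i-z_i')^2>0$ at the point of $f$, and the negative of this at the point of $g$. Off $J$, its values at these two points tend to $\pm(f(i)-g(i))^2$ as $\epsilon\to0$. There are finitely many choices of words and tags, so one small $\epsilon$ works for all of them. Lemma A.4 gives the bound. ∎

**Proof of Theorem 4.7(b).** If $x_1,\dots,x_k$ are shattered, averaging over uniform signs gives $\eta k\le\mathbb E\|\sum_i\pm x_i\|\le\sqrt k$. So Theorem 4.1(a) applies with $d=\lfloor\eta^{-2}\rfloor$. We have $1/r\ge\eta^2$, and a minimum is at most a geometric mean. This proves the upper bound.

For the lower bound, set

$$g=\Big\lfloor\frac1{132\eta^2}\Big\rfloor\ge1,\qquad h=\Big\lceil32\ln\frac{\mathrm e(N+1)K^{2/g}}g\Big\rceil .$$

Since $N\ge g$, we have $gh\ge64\ln K$. By Hoeffding's inequality, a Hamming ball of radius $gh/4$ covers at most an $\mathrm e^{-gh/8}$ fraction of $\{\pm1\}^{gh}$. We can therefore choose $y^1,\dots,y^K$ in this cube at pairwise distance at least $gh/4$.

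Split the $gh$ positions into $h$ groups of size $g$. For each $i\in\{0,\dots,N\}$, form $I_i$ by choosing one position from each group, uniformly and independently. Call $i$ *close* for a pair $a\ne b$ if $y^a$ and $y^b$ differ in fewer than $h/8$ positions of $I_i$. The expected number of differences is at least $h/4$. By Chernoff's bound, $i$ is close with probability at most $\mathrm e^{-h/32}$.

A given pair thus has $g$ or more close coordinates with probability at most $(\mathrm e(N+1)\mathrm e^{-h/32}/g)^g\le K^{-2}$. Fix a choice for which no pair does.

Let $u^a_i$ be the restriction of $y^a$ to $I_i$, so that $q=2^h$. Regard a symbol $v$ at coordinate $i$ as a vector in $\mathbb R^{gh}$ supported on $I_i$. Put

$$\Phi(i,v,z)=\frac{h^{-1/2}v+\mathbf e_{i,z}}{\sqrt2},$$

where the $\mathbf e_{i,z}$ are orthonormal and orthogonal to $\mathbb R^{gh}$. For $a\ne b$, consider

$$w=4h^{-1/2}(y^a-y^b)+\sum_{i\text{ close}}(\mathbf e_{i,z_i}-\mathbf e_{i,z'_i}).$$

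Its inner product is at least $1/\sqrt2$ with each point of $a$, and at most $-1/\sqrt2$ with each point of $b$. Also $\|w\|^2\le66g$. So $w/\|w\|$ separates the two sets with margin at least $1/\sqrt{132g}\ge\eta$.

Finally, $g\ge1/(264\eta^2)$ gives

$$q\le2\Big(\frac{\mathrm e(N+1)K^{2/g}}g\Big)^{23}\le C\theta^{-C}.$$

Apply Lemmas A.3 and A.4. ∎

### A.5 Proof of Theorem 4.8

*Misses.* We first show that if $(x_1,\dots,x_r)\in\mathcal C_k(A)$, then (1) holds with $x=x_j$ for some $j$. Write $p_j=p_A(x_1,\dots,x_j)$, and let $\lambda_j$ be the left side of (1) at $x=x_j$. Then $p_{j-1}\ge\lambda_jp_j$ and $p_r=1$. Hence $p_0\ge\prod_j\lambda_j$, and some $\lambda_j$ is at most $p_0^{1/r}$.

Consider the $m+1$ points formed by $S_k$ and an ID test image. Almost surely, every $r$-tuple of them is free, since it is separable from $S_a$ for every soft partner $a$. Call a point bad if it is rejected when the other $m$ points serve as $S_k$.

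By Lemma A.1, any $4r$ of the points split into a $3r$-tuple $A$ and an $r$-tuple $B\in\mathcal C_k(A)$. By the first paragraph, some point of $B$ is not bad. So fewer than $4r$ points are bad. By exchangeability, the miss rate is at most $4r/(m+1)\le\beta$.

*False positives.* Put $\mathcal C_k=\mathcal C_k(S_k)$ and $\mu_k=(\hat\nu_1\otimes\dots\otimes\hat\nu_r)(\mathcal C_k)$. Then $p_A(\emptyset)\le\mu_k$ for every $A\in S_k^{3r}$.

The acceptance region is a union of at most $m^{4r}$ sets, one for each choice of $j$ and of the indices of $A,x_1,\dots,x_{j-1}$. Fix one choice. The function $\phi=p_A(x_1,\dots,x_{j-1},\cdot)$ does not depend on the images that define $\hat\nu_j$. The set accepted by (1) is a superlevel set of $\phi$, and its $\hat\nu_j$-measure is at most $\mu_k^{1/r}$.

The superlevel sets of $\phi$ form a chain, and $\mathbb E\hat\nu_j=\nu_k$. Let $\epsilon_a$ be independent uniform signs. Symmetrization and Doob's $L^2$ inequality give

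$$\mathbb E\sup_{H\text{ superlevel}}\big(\nu_k(H)-\hat\nu_j(H)\big)\le\frac2{k-1}\,\mathbb E\max_{i<k}\Big|\sum_{a\le i}\epsilon_a\Big|\le\frac4{\sqrt{k-1}}.$$

Consequently,

$$\mathrm{FPR}^{\rm past}_k\le m^{4r}\Big(\mathbb E\mu_k^{1/r}+\frac4{\sqrt{k-1}}\Big).\tag{4}$$

A tuple lies in at most $\Delta+1$ of the sets $\mathcal C_k$. Otherwise it would not be free at the last of those steps. Let $\nu=\frac1{2t}\sum_{a\le2t}P_a$, so that $\nu_k\le2\nu$ for $t<k\le2t$. The $\hat\nu_j$ are independent of each other and of $\mathcal C_k$. Therefore

$$\sum_{k=t+1}^{2t}\mathbb E\mu_k=\sum_{k=t+1}^{2t}\mathbb E\,\nu_k^{\otimes r}(\mathcal C_k)\le2^r\,\mathbb E\sum_{k=t+1}^{2t}\nu^{\otimes r}(\mathcal C_k)\le2^r(\Delta+1).$$

Average (4) over $k$, and use Jensen's inequality and $t^{-1/2}\le t^{-1/r}$. This proves the upper bound.

*Converse.* Use the construction of Lemma A.4 with $T=K=2t$ and $N=4n$. Make every environment flat, and take a uniformly random order. Use Reed–Solomon words, so that $q\le Cnt^{1/r}$. For large $t$ we have $t\ge16q$.

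Fix $k\in(t,2t]$. The current environment is blank with probability at least $3/4$. As before, its point at $I$ then has the law of the decoy. So with probability at least $3/4-\beta-\xi$, it is blank and the decoy is accepted.

The $k$ seen environments are exchangeable. Hence, with probability at most $1/8$, the current one is blank and fewer than $k/(8q)$ blank environments carry its symbol at $I$.

For small $\xi$, it follows that with probability at least $1/3$ the decoy is accepted and at least $k/(8q)-1\ge k/(16q)$ past blank environments carry that symbol. The point of each of these at $I$ has the law of the decoy. Thus the expected value of $\mathrm{FPR}^{\rm past}_k$ is at least $1/(48q)$.

Average over $k$, and take $Z$ large enough that $\xi\le1/(96q)$. Then some family with distinct tags, in some order, has average FPR at least $1/(96q)\ge(c/n)\,t^{-1/r}$. ∎
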